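# Random Reservoirs of Large Degree: A Classification of the Spectra That Topology Can Produce

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reservoir topologies have been proposed for echo state networks in the hope of improving on the simple random network. We determine which limiting eigenvalue distributions a topology of large degree can produce. The weights are independent scaled copies of a centered real variable with finite variance and bounded density. For $N$ neurons, their variances sum to $O(N)$ and the largest variance tends to zero. This covers every directed graph whose mean degree tends to infinity, normalized by that degree. We prove that every limit law is rotation invariant, and that its average density over the disk of radius $r$ is nonincreasing in $r$. Conversely, every compactly supported law with these two properties is produced by unweighted graphs whose minimum degree tends to infinity. Hence a limit law on the unit disk gives mass at most $1-r^2$ to moduli above $r$, and the circular law attains this bound for all $r$ at once. For discrete weights we prove a weaker, integrated bound when the variance matrix has spectral radius at most one.

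**Index Terms:** Circular law; echo state networks; network topology; permanent; random matrix theory; variance profile

## I. Introduction

An echo state network (ESN) drives a fixed random recurrent layer, the reservoir, with an input signal and trains only a readout [2]. The eigenvalues of the reservoir matrix set the time scales of its linearized dynamics. Once the spectral radius is fixed, the eigenvalues nearest to the boundary circle carry the longest memories.

Much effort has gone into shaping reservoirs. Proposals include small-world and scale-free wiring [3], prescribed pole positions [4], and simple cycles [5]. The survey [6] reports that the alternative topologies tested brought no significant gain over simple random networks. Zhang, Miller, and Wang [1] offered an explanation through the circular law [7]: sparse, Gaussian, and Bernoulli reservoirs have the same limiting spectrum. Their three ensembles, however, all have identically distributed entries. The argument does not reach structured topologies, and it leaves open whether some untested wiring has a better spectrum.

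In random matrix theory, a topology is described by a variance profile. Cook, Hachem, Najim, and Renfrew [8] and Alt, Erdős, and Krüger [9] characterized the spectrum of dense profiles, under irreducibility or flatness assumptions, by a system of nonlinear equations. Han [10] proved the circular law for periodic band matrices with bounded densities and any diverging bandwidth. Han and Song [11] used the second moment of the determinant to prove it for doubly stochastic profiles whose largest entry tends to zero, and they also treat general profiles. These works start from a profile and compute its spectrum. We address the inverse problem of finding all spectra that a profile can have. We know of no earlier solution.

We make three contributions. They concern independent centered weights with a common standardized law of bounded density, total variance $O(N)$, and largest variance tending to zero. First, we show that every limit law $\mu$ is rotation invariant and satisfies

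$$r\mapsto \mu\{|\lambda|\le r\}/r^2\quad\text{is nonincreasing.}$$

Second, we show that there is no other constraint on compactly supported laws: each such law is produced by an explicit ring of layers with identically distributed weights. Third, we deduce that no topology in this class has a larger share of slow modes than the simple random network, at any time scale. Among profiles with spectral radius at most one, we also identify those that tie with it.

The constraint comes from a concavity property. The logarithm of the permanent $\operatorname{per}(t\mathbf I+\mathbf S)$ of a shifted variance profile is always convex in $\log t$. We show that it is also asymptotically concave in $t$. To transfer this to eigenvalues we compare the determinant with its second moment. That comparison is of the kind developed in [11], and we claim no priority for it. We prove it here under exactly the hypotheses we need.

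Section II defines the model. Section III treats the permanent and the determinant. Section IV proves the classification and its consequences, and Section V concludes.

## II. Reservoir Formulation

### A. Basic Model

The state of an ESN with $N$ neurons evolves by

$$\mathbf x(n+1)=\tanh\big(\mathbf W\mathbf x(n)+\mathbf W_{\rm in}\mathbf u(n+1)\big).$$

Near the rest state, a mode with eigenvalue $\lambda$ of $\mathbf W$ evolves as $\lambda^n$. We study the empirical spectral distribution $\mu_{\mathbf W}=N^{-1}\sum_i\delta_{\lambda_i}$.

We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Frobenius norm, and $\mu_{\rm circ}$ for the uniform law on the unit disk. We use $0\log0=0$ and $0^0=1$.

### B. Random Reservoirs on a Given Topology

Let $\xi$ be a real random variable with mean $0$ and variance $1$. Given a nonnegative $N\times N$ matrix $\mathbf S$, the *profile*, set

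$$W_{ij}=\sqrt{S_{ij}}\,\xi_{ij},$$

where the $\xi_{ij}$ are independent copies of $\xi$. The edge set is $\mathcal E=\{(i,j):S_{ij}>0\}$. Sums over $e=(i,j)$ run over $\mathcal E$.

**Definition 1.** A sequence of profiles with $N\to\infty$ is *diffuse* if, for some constant $B$,

$$\sum_eS_e\le BN\qquad\text{and}\qquad s:=\max_eS_e\to0 .$$

For example, let $\mathbf A$ be the adjacency matrix of any directed graph with mean degree $\bar d\to\infty$. Then $\mathbf S=\mathbf A/\bar d$ is diffuse. No regularity, symmetry, or connectivity is required.

### C. Definition of Subuniform Laws

**Definition 2.** A probability measure $\mu$ on $\mathbb C$ is *subuniform* if it is rotation invariant and $F(t)/t$ is nonincreasing on $(0,\infty)$, where $F(t)=\mu\{|\lambda|^2\le t\}$.

For a rotation-invariant $\mu$ with a finite logarithmic moment at infinity, put

$$u_\mu(t)=\int\log\max(t,|\lambda|^2)\,d\mu(\lambda).\tag{1}$$

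Then $u_\mu(|z|^2)=2\int\log|z-\lambda|\,d\mu(\lambda)$, and $tu_\mu'(t)=F(t)$ at continuity points of $F$. For the circular law, $u_{\rm circ}(t)=t-1$ when $t\le1$ and $u_{\rm circ}(t)=\log t$ when $t\ge1$.

## III. Random Matrix Theory and Reservoir Topology

In this section we recall three known results. We then express the determinant of a reservoir through a concave optimization problem on its graph.

### A. Second Moments and Known Results

For sets $I,J$ of equal size, $\mathbf M_{IJ}$ is the submatrix of $\mathbf M$ with rows $I$ and columns $J$. The matrix $\mathbf M^{IJ}$ is obtained by deleting those rows and columns. Empty determinants and permanents equal $1$.

Distinct multilinear monomials in the $\xi_{ij}$ are orthonormal. Hence, for deterministic $\mathbf M$,

$$E|\det(\mathbf W+\mathbf M)|^2=\sum_{|I|=|J|}\operatorname{per}(\mathbf S_{IJ})\,|\det\mathbf M^{IJ}|^2.\tag{2}$$

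In particular, with $t=|z|^2>0$,

$$E|\det(\mathbf W-z\mathbf I)|^2=\sum_It^{N-|I|}\operatorname{per}(\mathbf S_{II})=\operatorname{per}(t\mathbf I+\mathbf S)=:e^{Nu_N(t)}.\tag{3}$$

The function $u_N$ is convex in $\log t$, with slope in $[0,1]$. Bounding the permanent by the product of its row sums gives

$$\log t\le u_N(t)\le\log(t+B).\tag{4}$$

A polynomial is *stable* if it does not vanish when all variables have positive imaginary part. Put $\operatorname{cap}_\alpha(P)=\inf_{x>0}P(x)/x^\alpha$, where $x^\alpha=\prod_ix_i^{\alpha_i}$. Let $\langle P,Q\rangle$ be the sum of the products of corresponding coefficients.

**Theorem 1 (Anari and Oveis Gharan [12, Th. 1.1]).** Let $P,Q$ be stable multi-affine polynomials in $n$ variables with nonnegative coefficients. For $\alpha\in[0,1]^n$,

$$\langle P,Q\rangle\ge\alpha^\alpha(1-\alpha)^{1-\alpha}\operatorname{cap}_\alpha(P)\operatorname{cap}_\alpha(Q).$$

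We always take variables $(w_e)_{e\in\mathcal E}$ and $(y_j)_{j\le N}$, with

$$Q=\prod_j\Big(y_j+\sum_iw_{ij}\Big),\qquad \alpha=\big((m_e)_e,(1-b_j)_j\big).$$

Here $m\ge0$ has column sums $b_j\le1$. The weighted arithmetic-geometric mean (AM–GM) inequality gives $\operatorname{cap}_\alpha(Q)\ge\alpha^{-\alpha}$. Since $(1-x)\log(1-x)\ge-x$, Theorem 1 yields

$$\log\langle P,Q\rangle\ge\log\operatorname{cap}_\alpha(P)+\sum_jb_j\log b_j-\sum_em_e.\tag{5}$$

**Theorem 2 (Marton's inequality, see [13, Th. 8.6]).** Let $X$ have independent coordinates. Suppose that $f(\zeta')-f(\zeta)\le\sum_ew_e(\zeta)1\{\zeta_e\ne\zeta'_e\}$ for all $\zeta,\zeta'$, where $f$ and $w_e\ge0$ are measurable and $\sum_ew_e^2\le v$ everywhere. Then $\log Ee^{\gamma(f(X)-Ef(X))}\le\gamma^2v/2$ for all real $\gamma$.

**Theorem 3 (Rudelson and Vershynin [14, Th. 1.2]).** If independent real variables $\xi_j$ have densities bounded by $K$ and $\sum_j\beta_j^2=1$, then $\sum_j\beta_j\xi_j$ has density bounded by $\sqrt2K$.

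### B. Concavity of the Permanent

A *circulation* is a nonnegative matrix $m$, supported on $\mathcal E$, whose $i$th row and $i$th column have the same sum $b_i\le1$ for each $i$. With $a_i=1-b_i$, define

$$D(m)=\sum_em_{ij}\log\frac{m_{ij}}{b_iS_{ij}},\qquad V_t(m)=-D(m)+\sum_i\Big(a_i\log\frac t{a_i}-b_i\Big).$$

Let $v_N(t)=N^{-1}\max_mV_t(m)$, the maximum being over circulations.

**Theorem 4 (Concavity).** The function $v_N$ is concave in $t$. For diffuse profiles, $u_N(t)-v_N(t)\to0$ for every $t>0$.

The lower bound on $u_N$ is a form of Gurvits's Bethe bound [15], derived as in [12]. The upper bound combines Radhakrishnan's random-order argument [16] with the conditioning method of Montanari [17] and Raghavendra and Tan [18].

*Proof.* The map $(p,q)\mapsto p\log(q/p)$ is jointly concave, and $a,b$ are affine in $m$. So $V_t(m)$ is jointly concave in $(t,m)$. Its maximum over the convex set of circulations is therefore concave in $t$.

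For the lower bound, take $P=\prod_i(ty_i+\sum_jS_{ij}w_{ij})$. Then $\langle P,Q\rangle=\operatorname{per}(t\mathbf I+\mathbf S)$. For a circulation $m$, weighted AM–GM gives

$$\log\operatorname{cap}_\alpha(P)\ge\sum_ia_i\log(t/a_i)+\sum_em_e\log(S_e/m_e).$$

Thus (5) gives $u_N\ge v_N$. The upper bound takes three steps. Fix $0<\varepsilon<1$.

*Step 1: An entropy bound.* A configuration is a pair $(I,\sigma)$, where $\sigma$ permutes $I$ along edges. Its weight is $t^{N-|I|}\prod_{i\in I}S_{i\sigma(i)}$. For a law $\nu$ on configurations, let $\Psi(\nu)$ be its entropy plus the expected logarithm of the weight.

The matrix $m_{ij}=\nu(i\in I,\sigma(i)=j)$ is a circulation, with $b_i=\nu(i\in I)$. Let $\mathbf C$ be the covariance matrix of the indicators $\chi_i=1\{i\in I\}$. We claim that

$$\Psi(\nu)\le V_t(m)+(2\varepsilon+\varepsilon')N+\varepsilon^{-2}\|m\|\|\mathbf C\|+\varepsilon^{-3}\|m\|^2,\tag{6}$$

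where $\varepsilon'=\int_0^1\log(1+\varepsilon/x)\,dx$.

Put $q_{ij}=m_{ij}/(b_j+\varepsilon)$ and $R_i=\sum_jq_{ij}\chi_j$. Given $I$, reveal the values $\sigma(i)$ in decreasing order of independent uniform variables $U_i\in[0,1]$. Let $A_i$ be the sum of $q_{ij}$ over those $j\in I$ still unused when $i$ is reached. The ratios $q_{ij}/A_i$ form a probability distribution on the unused $j$. Since entropy is at most cross-entropy,

$$H(\sigma\mid I)\le E\sum_{i\in I}\log\frac{A_i}{q_{i\sigma(i)}}.$$

Given $(I,\sigma)$ and $U_i$, each $j\in I\setminus\{\sigma(i)\}$ is unused with probability $U_i$. The conditional mean of $A_i$ is therefore at most

$$q_{i\sigma(i)}+U_iR_i\le(U_i+\varepsilon)\big(R_i+q_{i\sigma(i)}/\varepsilon\big).$$

We have $E\log(U_i+\varepsilon)=-1+\varepsilon'$. Next, use $\log x\le\log\beta+x/\beta-1$ with $\beta=b_i+\varepsilon$. Since $\sum_jq_{ij}b_j\le b_i$,

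$$\begin{aligned}E\Big[\chi_i\log\Big(R_i+\frac{q_{i\sigma(i)}}\varepsilon\Big)\Big]&\le b_i\log\beta-b_i+\frac1\beta\sum_jq_{ij}\Big(b_ib_j+C_{ij}+\frac{m_{ij}}\varepsilon\Big)\\&\le b_i\log\beta+\varepsilon^{-2}\sum_jm_{ij}|C_{ij}|+\varepsilon^{-3}\sum_jm_{ij}^2.\end{aligned}$$

By Jensen's inequality, $H(\sigma\mid I)$ is thus at most

$$-\sum_em_e\log m_e+\sum_i\big(2b_i\log(b_i+\varepsilon)-b_i\big)+\varepsilon'N+\varepsilon^{-2}\|m\|\|\mathbf C\|+\varepsilon^{-3}\|m\|^2.$$

Add $H(I)\le-\sum_i(a_i\log a_i+b_i\log b_i)$ and the expected log weight $\sum_ia_i\log t+\sum_em_e\log S_e$. The inequality $b\log(b+\varepsilon)\le b\log b+\varepsilon$ now gives (6).

*Step 2: Removing correlations.* Let $\nu_0$ be proportional to the weight, so that $\Psi(\nu_0)=Nu_N(t)$. Draw $j,i_1,\dots,i_n$ independently and uniformly, with $n=\lceil\varepsilon N\rceil$. The chain rule for mutual information gives

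$$\sum_{\ell<n}\mathrm{MI}(\chi_j;\chi_{i_{\ell+1}}\mid\chi_{i_1},\dots,\chi_{i_\ell})\le\log2.$$

Averaging over the indices, we find a set $T$ with $|T|\le\varepsilon N$ and $\sum_{i,j}\mathrm{MI}(\chi_i;\chi_j\mid\chi_T)\le N/\varepsilon$.

Let $\nu$ be $\nu_0$ conditioned on $\chi_T$. From now on, $E$ averages over $\chi_T$. Pinsker's inequality gives $E\|\mathbf C\|^2\le N/\varepsilon$. Also $\Psi(\nu_0)=H(\chi_T)+E\Psi(\nu)$. Hence (6) implies

$$Nu_N(t)\le EV_t(m)+(3\varepsilon+\varepsilon')N+\varepsilon^{-5/2}\sqrt{N\,E\|m\|^2}+\varepsilon^{-3}E\|m\|^2.\tag{7}$$

*Step 3: The circulation is spread out.* Let $k_*$ be the sum of those $m_e$ that exceed $\sqrt s$. Then $\|m\|^2\le\sqrt s\,N+k_*$, and always $\|m\|^2\le N$. Using $p\log(q/p)\le q$ on the remaining terms of $V_t$,

$$V_t(m)\le(B+t)N-\tfrac12k_*\log(1/s).$$

Insert this in (7) and use $u_N(t)\ge\log t$. For fixed $\varepsilon$ we obtain $Ek_*=O(N/\log(1/s))$, so $E\|m\|^2=o(N)$. Now (7) gives $u_N(t)\le v_N(t)+3\varepsilon+\varepsilon'+o(1)$. Let $\varepsilon\to0$. ∎

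### C. Comparison of the Determinant with the Permanent

Fix $z\ne0$, and put $t=|z|^2$ and $\mathbf Y=\mathbf W-z\mathbf I$. We introduce an upper proxy for $\log|\det\mathbf Y|^2$. Lemmas 1 and 2 show that the proxy is accurate, and Lemma 3 shows that it concentrates.

For positive vectors $x,y$, the Cauchy–Binet formula gives

$$p_{\mathbf Y}(x,y):=\sum_{|I|=|J|}x^Iy^J|\det\mathbf Y^{IJ}|^2=\Big(\prod_ix_iy_i\Big)\det(\mathbf I+\mathbf Z\mathbf Z^*),\tag{8}$$

where $x^I=\prod_{i\in I}x_i$ and $Z_{ij}=Y_{ij}/\sqrt{x_iy_j}$. Given $0<\delta<1\le\Lambda$ and numbers $\psi_e\ge1$, let

$$\mathcal C_\psi=\Big\{c>0:\ \max_ec_e\le\delta,\ \sum_e\psi_ec_e\le\Lambda N\Big\}.$$

Call $(x,y)$ *admissible* if $(S_{ij}/(x_iy_j))_{e\in\mathcal E}\in\mathcal C_\psi$. The proxy $\Phi_\psi(\mathbf Y)$ is the infimum of $\log p_{\mathbf Y}(x,y)$ over admissible pairs. Note that $p_{\mathbf Y}\ge|\det\mathbf Y|^2$.

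Finally, for $\tau>0$ put $T_e=\tau\psi_eS_e$, with $\mathbf T$ zero off $\mathcal E$, and

$$G=\sum_{|I|=|J|}\operatorname{per}(\mathbf T_{IJ})\,|\det\mathbf Y^{IJ}|^2.$$

**Lemma 1.** Suppose that $\mathbf Y$ is invertible, $\sum_e\psi_eS_e\le(\Lambda-1)N$, and $s<\delta^2/\Lambda$. Then

$$\Phi_\psi(\mathbf Y)\le\log G+\frac{2N}{\sqrt{\tau\Lambda}}+\frac{\log(\Lambda/\delta)}{\log(\delta^2/(\Lambda s))}\big(\log p_{\mathbf Y}(\mathbf 1,\mathbf 1)-\Phi_\psi(\mathbf Y)\big).$$

*Proof.* Equivalently, $\Phi_\psi$ minimizes $\log p_{\mathbf Y}(x,y)$ over $x,y$ and $c\in\mathcal C_\psi$, subject to $S_{ij}\le x_iy_jc_{ij}$. In logarithmic variables this is a convex program with finite value, and the last constraints are affine and strictly feasible. So there are Lagrange multipliers $m_e\ge0$ such that

$$\Phi_\psi\le\kappa+\sum_em_e\log(S_e/c_e)\quad\text{for all }c\in\mathcal C_\psi.\tag{9}$$

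Here $\kappa=\inf_{x,y}\log\big(p_{\mathbf Y}(x,y)/(x^ry^b)\big)$, where $r_i$ and $b_j$ are the row and column sums of $m$. Since $\kappa$ is finite and $p_{\mathbf Y}$ is multi-affine, $r_i,b_j\le1$. By continuity, (9) also allows $c_e=0$ when $m_e=0$.

Let $k=\sum_em_e\le N$. Let $k_*$ be the sum of the $m_e$ with $\Lambda m_e/\psi_e>\delta$. The choice $c_e=\max(S_e,\delta m_e/\psi_e)$ lies in $\mathcal C_\psi$ and gives

$$\Phi_\psi\le\log p_{\mathbf Y}(\mathbf 1,\mathbf 1)-k_*\log\big(\delta^2/(\Lambda s)\big).\tag{10}$$

The choice $c_e=\min(\delta,\Lambda m_e/\psi_e)$ gives

$$\Phi_\psi\le\kappa+\sum_em_e\log(T_e/m_e)-k\log(\tau\Lambda)+k_*\log(\Lambda/\delta).\tag{11}$$

Now set $x_i=\sum_jT_{ij}w_{ij}$ and

$$P(w,y)=\det\big(\operatorname{diag}x+\mathbf Y\operatorname{diag}(y)\mathbf Y^*\big)=\sum_{|I|=|J|}x^Iy^{J^c}|\det\mathbf Y^{IJ}|^2.$$

This polynomial is multi-affine. It is stable because the matrix has positive definite imaginary part whenever all variables lie in the upper half-plane. The monomials that it shares with $Q$ correspond to perfect matchings between $I$ and $J$, so $\langle P,Q\rangle=G$.

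For positive variables, $P\ge e^\kappa x^ry^{1-b}$. Weighted AM–GM gives $x_i^{r_i}\ge r_i^{r_i}\prod_j(T_{ij}w_{ij}/m_{ij})^{m_{ij}}$. So (5) and the convexity of $x\log x$ yield

$$\log G\ge\kappa+\sum_em_e\log(T_e/m_e)+2k\log(k/N)-k.$$

Subtract this from (11), and bound $k_*$ by (10). With $h=\sqrt{\tau\Lambda}\,k/N$, the remaining terms equal $N(\tau\Lambda)^{-1/2}h(1-2\log h)$. This is at most $2N/\sqrt{\tau\Lambda}$. ∎

The next lemma uses fractional moments in the manner of Aizenman and Molchanov [19]. It is the only place where the density is needed.

**Lemma 2.** Let $\xi$ have density bounded by $K$. Let each $\psi_e$ be a function of $\xi_e$ with $E\psi_e\le2$. For fixed $\tau$, with probability tending to one,

$$\log G\le\log|\det\mathbf Y|^2+C_K\tau^{1/16}N.$$

*Proof.* Below, $C$ denotes constants depending only on $K$. By (3), $\det\mathbf Y$ is a nonzero polynomial in the $\xi_e$, so it is almost surely nonzero.

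Consider a real form $L=\beta_0+\sum_j\beta_j\xi_j$ with $EL^2=1$, and put $\sigma^2=\sum_{j\ge1}\beta_j^2$. For $\eta\le1/4$, Theorem 3 gives $\Pr(|L|\le\eta)\le3K\eta/\sigma$. Also $\Pr(|L|\le\eta)\le4\sigma^2$. This is trivial if $\sigma\ge1/2$, and follows from Chebyshev's inequality otherwise, since then $|\beta_0|\ge\sqrt3/2$. Together these bounds give $\Pr(|L|\le\eta)\le4(K\eta)^{2/3}$. Hence $E|L|^{-1/2}\le C$.

Fix $I,J$ of size $k$ with $\operatorname{per}(\mathbf S_{IJ})>0$, and fix a complex $k\times k$ matrix $\mathbf M$. Let $\Delta_\ell$ be the conditional expectation of $|\det(\mathbf W_{IJ}+\mathbf M)|^2$ given the first $\ell$ rows. By (2), $\Delta_0\ge\operatorname{per}(\mathbf S_{IJ})$.

Given the first $\ell-1$ rows, $\Delta_\ell/\Delta_{\ell-1}$ is a nonnegative quadratic polynomial in row $\ell$ with mean one. It is therefore a convex combination of squares $L^2$ of forms as above. By convexity of $x^{-1/4}$, its power $-1/4$ has conditional mean at most $C$. Multiplying over the rows,

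$$E|\det(\mathbf W_{IJ}+\mathbf M)|^{-1/2}\le C^k\operatorname{per}(\mathbf S_{IJ})^{-1/4}.$$

Now condition on the entries outside $I\times J$. If $\mathbf Y^{IJ}$ is invertible, Schur's formula gives $|\det\mathbf Y|=|\det\mathbf Y^{IJ}|\,|\det(\mathbf W_{IJ}+\mathbf M)|$ with $\mathbf M$ fixed. Thus

$$E\big(\operatorname{per}(\mathbf S_{IJ})|\det\mathbf Y^{IJ}|^2/|\det\mathbf Y|^2\big)^{1/4}\le C^k.$$

Moreover, $E\operatorname{per}(\mathbf T_{IJ})\le(2\tau)^k\operatorname{per}(\mathbf S_{IJ})$. The Cauchy–Schwarz inequality and the subadditivity of $x^{1/8}$ give

$$E\big(G/|\det\mathbf Y|^2\big)^{1/8}\le\sum_k\binom Nk^2(C\tau^{1/8})^k\le\exp(C\tau^{1/16}N).$$

Markov's inequality finishes the proof. ∎

**Lemma 3.** Suppose that $|\xi|\le M$, with no density assumption, and write $\Phi_1$ for $\Phi_\psi$ with $\psi\equiv1$. For each $\theta>0$, with probability tending to one,

$$\Phi_1(\mathbf Y)\ge N\big(u_N(t)-20M^4\delta\Lambda-\theta\big).$$

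*Proof.* Let $f(\mathbf Z)=\log\det(\mathbf I+\mathbf Z\mathbf Z^*)$. Its gradient $\mathbf\Gamma=2(\mathbf I+\mathbf Z\mathbf Z^*)^{-1}\mathbf Z$ has singular values at most one. So $\|\mathbf\Gamma\|^2\le N$, and $f$ is $\sqrt N$-Lipschitz. Concavity of $\log\det$ gives

$$f(\mathbf Z+\mathbf E)\le f(\mathbf Z)+\operatorname{Re}\operatorname{tr}(\mathbf\Gamma^*\mathbf E)+\|\mathbf E\|^2.$$

Fix an admissible pair and let $c_{ij}=S_{ij}/(x_iy_j)$. In (8), $Z_e$ equals $\sqrt{c_e}\,\xi_e$ plus a constant. Hence $\log p_{\mathbf Y}(x,y)$, as a function of $(\xi_e)$, satisfies the hypothesis of Theorem 2 with

$$w_e=2M\sqrt{c_e}\,|\Gamma_e|+4M^2c_e,\qquad\sum_ew_e^2\le v:=40M^4\delta\Lambda N.$$

So does the minimum $\Phi'$ over any finite family of admissible pairs, using the $w_e$ of the first minimizer. Since $e^{\Phi'}\ge|\det\mathbf Y|^2$, (3) and Theorem 2 give

$$Nu_N(t)\le\log Ee^{\Phi'}\le E\Phi'+v/2.$$

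By Theorem 2 again, $\Pr(\Phi'<Nu_N(t)-v/2-\theta N)\le e^{-\theta^2N^2/(2v)}$. Let the family increase to a countable dense set of admissible pairs. ∎

**Theorem 5 (Determinant Comparison).** Let the profiles be diffuse, and let $\xi$ have bounded density. For each $z\ne0$,

$$N^{-1}\log|\det(\mathbf W-z\mathbf I)|^2-u_N(|z|^2)\to0\quad\text{in probability.}$$

*Proof.* The upper bound follows from (3) and Markov's inequality. For the lower bound, fix $0<\theta<1$ and choose parameters in the following order.

1. Choose $\tau$ with $C_K\tau^{1/16}\le\theta$.
2. Choose $\Lambda\ge2$ with $2/\sqrt{\tau\Lambda}\le\theta$ and $2B/(\Lambda-1)\le\theta$.
3. Truncate, center, and rescale $\xi$ to obtain $\xi'$ with mean $0$, variance $1$, $|\xi'|\le M$, and $E(\xi-\xi')^2\le\theta^2/\Lambda$.
4. Choose $\delta$ with $20M^4\delta\Lambda\le\theta$.

Build $\mathbf Y'$ from the $\xi'_e$, and set $\psi_e=1+\Lambda(\xi_e-\xi_e')^2/\theta^2$. Then $E\psi_e\le2$.

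A pair admissible for $\psi$ is admissible for $1$, and the corresponding matrices in (8) satisfy $\|\mathbf Z-\mathbf Z'\|^2\le\theta^2N$. The Lipschitz bound on $f$ and Lemma 3 give, with probability tending to one,

$$\Phi_\psi(\mathbf Y)\ge\Phi_1(\mathbf Y')-\theta N\ge N(u_N(t)-3\theta).$$

By Markov's inequality, with probability at least $1-2\theta$ we have both $\sum_e\psi_eS_e\le(\Lambda-1)N$ and

$$\log p_{\mathbf Y}(\mathbf 1,\mathbf 1)\le N\log(1+\|\mathbf Y\|^2/N)\le N\log\big(1+(B+t)/\theta\big).$$

On these events, (4) and $s\to0$ show that the last term in Lemma 1 is $o(N)$. Lemmas 1 and 2 then give

$$\log|\det\mathbf Y|^2\ge N\big(u_N(t)-5\theta-o(1)\big)$$

with probability at least $1-2\theta-o(1)$. Since $\theta$ is arbitrary, the theorem follows. ∎

## IV. Why No Diffuse Topology Has More Slow Modes Than the Simple Random Network

### A. The Attainable Spectra

We can now prove the main result.

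**Theorem 6 (Classification).** Let $\xi$ have mean $0$, variance $1$, and bounded density.

1. Every diffuse sequence of profiles has a subsequence along which $\mu_{\mathbf W}$ converges weakly in probability to a deterministic subuniform law. The subsequence and the law can be chosen independently of $\xi$. In particular, every limit law is subuniform.
2. Every compactly supported subuniform law is the limit of $\mu_{\mathbf W}$ for a diffuse sequence in which each profile is a multiple of the adjacency matrix of a directed graph. The minimum in-degree and out-degree of these graphs tend to infinity.

*Proof of 1).* By (4) and the slope bound, $u_N$ converges pointwise to some $u$ along a subsequence. The limit is convex in $\log t$. By Theorem 4 it is also concave in $t$. Its one-sided derivatives must then agree, so $u$ is continuously differentiable.

Put $F(t)=tu'(t)$. Convexity in $\log t$ makes $F$ nondecreasing, and concavity in $t$ makes $F(t)/t$ nonincreasing. Also $0\le F\le1$, and $F(\infty)=1$ by (4). So $F$ defines a subuniform law $\mu$, with mass $F(0+)$ at the origin. By (4), $u(t)-\log t\to0$ as $t\to\infty$. Hence

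$$u(t)-\log t=\int_t^\infty\frac{1-F(x)}x\,dx=\int\log^+\frac{|\lambda|^2}t\,d\mu,$$

which says that $u=u_\mu$.

Let $L_N(z)=N^{-1}\log|\det(\mathbf W-z\mathbf I)|^2$. By Theorem 5, $L_N(z)\to u_\mu(|z|^2)$ in probability for each $z\ne0$. On a fixed disk, the integral of $\log^2|z-\lambda|$ is at most $C(1+|\lambda|^2)$. Weyl's inequality gives $E\sum_i|\lambda_i|^2\le E\|\mathbf W\|^2\le BN$.

Thus $L_N$ is bounded in $L^2$ for the product of probability and area measure on the disk, and so it converges in $L^1$. For smooth compactly supported $\varphi$, it follows that

$$\int\varphi\,d\mu_{\mathbf W}=\frac1{4\pi}\int L_N\,\Delta\varphi\ \longrightarrow\ \int\varphi\,d\mu$$

in probability. Since $\mu$ is a probability measure, the convergence is weak.

*Proof of 2).* After scaling, we may assume that $\mu$ is supported in the closed unit disk. By the proof of 1), it suffices to construct graphs with $u_N(t)\to u_\mu(t)$ for every $t>0$.

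Since $F$ is nondecreasing and $F(t)/t$ is nonincreasing, $F$ is continuous on $(0,\infty)$. Also $F(t)\ge t$ on $(0,1]$. Write the quantile function as

$$\inf\{t\ge0:F(t)\ge p\}=p\,g(p),\qquad0<p\le1.$$

Then $0\le g\le1$. Wherever $g(p)>0$, we have $g(p)=t/F(t)$ at $t=pg(p)$. So $g$ is nondecreasing. By (1),

$$u_\mu(t)=\int_0^1\log\max\big(t,pg(p)\big)\,dp.\tag{12}$$

The construction is a ring of layers. Complete connections supply the factor $p$, as in Newman's law for products of Gaussian matrices [20]. A single sparse connection supplies the factor $g$.

Fix an integer $L\ge3$. For $j\le L$, put $g_j=\max(g(j/L),1/L)$ and $n_j=\lceil g_j^{-L}\rceil$. Let $\tilde g$ equal $g_j$ on $((j-1)/L,j/L]$, and let $d=L^2\prod_jn_j$.

Divide the labels $1,\dots,d$ into $L$ consecutive groups of size $d/L$. Cut group $j$ into $n_j$ equal blocks. The size $\kappa(i)$ of the block containing $i$ is nondecreasing in $i$ and is at least $L$. It satisfies

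$$\frac{\tilde g(i/d)^L}{2L}\le\frac{\kappa(i)}d\le\tilde g(i/d)^L.\tag{13}$$

Take $L$ layers, each with $d$ labeled neurons, so that $N=Ld$. For $\ell<L$, connect every neuron of layer $\ell$ to every neuron of layer $\ell+1$. Connect label $i$ of layer $L$ to label $i'$ of layer $1$ exactly when $i$ and $i'$ lie in the same block. Give each edge variance $1/d$. As $L\to\infty$, these profiles are diffuse, and all degrees are at least $L$.

A set $I$ that is permuted along edges has the same number $k$ of neurons in every layer. Let $M_k$ count the matchings of size $k$ between layers $L$ and $1$. Write $(d)_k=d(d-1)\cdots(d-k+1)$. Choosing this matching, the other $L-2$ subsets, and the other $L-1$ bijections, we obtain

$$\operatorname{per}(t\mathbf I+\mathbf S)=\sum_{k=0}^dt^{L(d-k)}Z_k,\qquad Z_k=\Big(\frac{(d)_k}{d^k}\Big)^{L-1}\frac{M_k}{d^k\binom dk}.$$

In a block of size $\kappa$, a given set of $j$ neurons can be matched in $(\kappa)_j$ ways, and $e^{-\kappa}\kappa^j\le j!\le(\kappa)_j\le\kappa^j$. There are at most $2^d$ sets of $k$ labels, and the last $k$ labels have the largest block sizes. Therefore

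$$e^{-d}\prod_{i>d-k}\kappa(i)\le M_k\le2^d\prod_{i>d-k}\kappa(i).$$

Also $(d)_k/d^k=\prod_{i>d-k}(i/d)\in[e^{-d},1]$. With (13), this gives, uniformly in $k$,

$$\log Z_k=L\sum_{i>d-k}\log\Big(\frac id\,\tilde g\Big(\frac id\Big)\Big)+O(d\log L).$$

The sum over $k$ is within a factor $d+1$ of its largest term. Since $p\tilde g(p)$ is increasing, we conclude that

$$u_N(t)=\frac1d\sum_{i=1}^d\log\max\Big(t,\frac id\,\tilde g\Big(\frac id\Big)\Big)+O\Big(\frac{\log L}L\Big).$$

The summand is monotone with total variation at most $|\log t|$, so the average differs from the corresponding integral by at most $|\log t|/d$. Finally, $\tilde g\to g$ almost everywhere as $L\to\infty$. Dominated convergence gives (12) as the limit. ∎

**Remark.** A limit law therefore has no hole around the origin and no mass on a circle of positive radius. Its density at radius $r>0$ is at most $\mu\{|\lambda|\le r\}/(\pi r^2)$. The density need not be monotone, however. The function $F(t)=\max(1/2,t)$ on $(0,1]$ is attainable, and its law has an empty annulus.

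### B. Slow Modes

The next bound is relative to the realized spectral radius, which is the quantity used to scale reservoirs in practice.

**Corollary 1.** Let the profiles be diffuse, and let $\xi$ have bounded density. A limit law supported in the disk of radius $R>0$ satisfies

$$\mu\{|\lambda|>rR\}\le1-r^2,\qquad0<r<1.\tag{14}$$

Equality holds for all $r$ exactly when $\mu$ is uniform on that disk. Moreover, for fixed $r\in(0,1)$ and $\varepsilon>0$, with probability tending to one, at most $(1-r^2+\varepsilon)N$ eigenvalues have modulus above $r\rho(\mathbf W)+\varepsilon$.

*Proof.* Subuniformity gives $F(r^2R^2)/r^2\ge F(R^2)=1$, which is (14). The equality case follows from rotation invariance.

For the last claim, it suffices to work along a subsequence with a limit $\mu$. Let $R\in[0,\infty]$ be the radius of its support. For each $R'<R$, we have $\rho(\mathbf W)>R'$ with probability tending to one. The fraction in question is then at most $\mu\{|\lambda|\ge rR'+\varepsilon\}+o(1)$ in probability. If $R<\infty$, choose $R'$ with $rR'+\varepsilon>rR$ and use (14); the mass is zero when $R=0$. If $R=\infty$, choose $R'$ large. ∎

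We next identify the topologies that attain the bound, and give a version that includes the Bernoulli and sparse weights of [1].

**Corollary 2.** Let the profiles be diffuse with $\rho(\mathbf S)\le1$, as holds when all row sums are at most one.

1. Let $\xi$ be any law with mean $0$ and variance $1$. Every weak limit point $\bar\mu$ of $E\mu_{\mathbf W}$ is supported in the closed unit disk. For every nondecreasing convex $h$ that is bounded below,
$$\int h(\log|\lambda|)\,d\bar\mu\le\int h(\log|\lambda|)\,d\mu_{\rm circ}.$$
In particular, $\int|\lambda|^p\,d\bar\mu\le2/(p+2)$ for all $p>0$.
2. Let $\xi$ have bounded density. Then $\mu_{\mathbf W}\to\mu_{\rm circ}$ in probability if and only if there are circulations with $\sum_ib_i=N-o(N)$ and $D(m)=o(N)$.

*Proof.* For $\theta>1$, the vector $x=(\theta\mathbf I-\mathbf S)^{-1}\mathbf 1$ is positive and satisfies $\mathbf Sx\le\theta x$. A circulation has $\sum_em_{ij}\log(x_j/x_i)=0$. Using $\log y\le y-1$,

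$$-D(m)=\sum_em_{ij}\log\frac{b_iS_{ij}x_j}{m_{ij}x_i}\le(\theta-1)\sum_ib_i.$$

So $D(m)\ge0$. Put $\iota_t(a)=a\log(a/t)-a+t\ge0$. Then

$$V_t(m)=N(t-1)-D(m)-\sum_i\iota_t(a_i).\tag{15}$$

Minimizing $\iota_t$ over $[0,1]$ gives $v_N\le u_{\rm circ}$.

For 1), average $\log|\det(\mathbf W-z\mathbf I)|^2$ over the circle $|z|^2=t$. Jensen's inequality, (3), and Theorem 4 give

$$E\int\log^+\frac{|\lambda|^2}t\,d\mu_{\mathbf W}\le u_N(t)-\log t\le\int\log^+\frac{|\lambda|^2}t\,d\mu_{\rm circ}+o(1).$$

The integrand is nonnegative and continuous, so the bound passes to $\bar\mu$. The case $t=1$ gives the support. Each $h$ in the statement is a constant plus a nonnegative mixture of the functions $x\mapsto(x-y)_+$, which gives the inequality.

For 2), the proof of Theorem 6 shows that convergence to $\mu_{\rm circ}$ is equivalent to $v_N\to u_{\rm circ}$. For $t\ge1$ this always holds, because $V_t(0)=N\log t$.

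Suppose that $m$ is as stated, and fix $t<1$. The circulation $(1-t)m$ has $D=o(N)$, and its $a_i$ equal $b_it+(1-b_i)$, where the $b_i$ belong to $m$. By convexity, $\iota_t(a_i)\le(1-b_i)\iota_t(1)$. So (15) gives $v_N(t)\to t-1$.

Conversely, suppose that $v_N\to u_{\rm circ}$. Choose $t=t_N\to0$ so slowly that $v_N(t)\ge-1$. By (15), a maximizer has $D(m)\le tN$ and $\sum_i\iota_t(a_i)\le tN$. Since $\iota_t(a)\ge a-(e-1)t$, we get $\sum_ia_i\le etN=o(N)$. ∎

For a doubly stochastic profile, $m=\mathbf S$ meets the criterion. This recovers the circular law of [11] for our class of weights.

### C. Limits of the Results

Some assumption on the degree is necessary. On a single directed cycle, all eigenvalues have the same modulus, so (14) fails.

The density assumption cannot be dropped from Theorem 5. Take a ring of $L$ layers of even width $d\to\infty$, with all consecutive layers completely connected and variances $1/d$. Gaussian weights give the circular law. With Bernoulli weights, two given consecutive blocks multiply to zero with probability at least $2^{-2d^2}$: let one be constant and let the rows of the other alternate in sign. If $L2^{-2d^2}\to\infty$, then $\mathbf W$ is nilpotent with probability tending to one. So the agreement between Gaussian and Bernoulli reservoirs found in [1] does not extend to all topologies.

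This example does not violate (14). We have not determined whether (14) holds for all discrete weights. For them we have proved only Corollary 2, part 1.

Finally, we have followed [1] in comparing topologies through the eigenvalues of $\mathbf W$. We make no claim about test error or about the eigenvalues of the state correlation matrix.

## V. Conclusion

For diffuse profiles and weights with bounded density, the compactly supported limiting spectra are exactly the subuniform laws, and unweighted graphs already produce all of them. Relative to the circular law of the same radius, topology can move eigenvalues toward the origin but cannot move them outward. Within this class, the simple random network therefore has the largest share of slow modes at every time scale. A reservoir with a larger share must give up one of the hypotheses, as cycle reservoirs do through bounded degree and orthogonal reservoirs do through dependent weights.

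## References

[1] B. Zhang, D. J. Miller, and Y. Wang, "Nonlinear system modeling with random matrices: Echo state networks revisited," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 23, pp. 175–182, 2012.

[2] H. Jaeger, "The 'echo state' approach to analysing and training recurrent neural networks," GMD Rep. 148, 2001.

[3] Z. Deng and Y. Zhang, "Collective behavior of a small-world recurrent neural system with scale-free distribution," *IEEE Trans. Neural Netw.*, vol. 18, pp. 1364–1375, 2007.

[4] M. C. Ozturk, D. Xu, and J. C. Príncipe, "Analysis and design of echo state networks," *Neural Comput.*, vol. 19, pp. 111–138, 2007.

[5] A. Rodan and P. Tiňo, "Minimum complexity echo state network," *IEEE Trans. Neural Netw.*, vol. 22, pp. 131–144, 2011.

[6] M. Lukoševičius and H. Jaeger, "Reservoir computing approaches to recurrent neural network training," *Comput. Sci. Rev.*, vol. 3, pp. 127–149, 2009.

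[7] T. Tao and V. Vu, with an appendix by M. Krishnapur, "Random matrices: Universality of ESDs and the circular law," *Ann. Probab.*, vol. 38, pp. 2023–2065, 2010.

[8] N. Cook, W. Hachem, J. Najim, and D. Renfrew, "Non-Hermitian random matrices with a variance profile (I): Deterministic equivalents and limiting ESDs," *Electron. J. Probab.*, vol. 23, 2018.

[9] J. Alt, L. Erdős, and T. Krüger, "Local inhomogeneous circular law," *Ann. Appl. Probab.*, vol. 28, pp. 148–203, 2018.

[10] Y. Han, "The circular law for non-Hermitian random band matrices: Optimal bandwidth, periodic profile and discrete law," arXiv:2609.01295, 2026.

[11] Y. Han and Z. Song, "A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices," arXiv:2611.25547, 2026.

[12] N. Anari and S. Oveis Gharan, "A generalization of permanent inequalities and applications in counting and optimization," in *Proc. STOC*, 2017; arXiv:1702.02937.

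[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[14] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, no. 19, pp. 9594–9617, 2015.

[15] L. Gurvits, "Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation," arXiv:1106.2844, 2011.

[16] J. Radhakrishnan, "An entropy proof of Bregman's theorem," *J. Combin. Theory Ser. A*, vol. 77, pp. 161–164, 1997.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, pp. 385–403, 2008.

[18] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[19] M. Aizenman and S. Molchanov, "Localization at large disorder and at extreme energies: An elementary derivation," *Commun. Math. Phys.*, vol. 157, pp. 245–278, 1993.

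[20] C. M. Newman, "The distribution of Lyapunov exponents: Exact results for random matrices," *Commun. Math. Phys.*, vol. 103, pp. 121–126, 1986.
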